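\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SUPPORTED}{\textsf{SUPPORTED}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\CDS}{\textsf{CDS}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\loss}{\mathsf{loss}}

\title{Recurrent Domination with One Bit per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Client Dominating Set} problem (\CDS), a fixed network is preprocessed once and must then dominate client sets that arrive online. For planar networks, Agrawal, Augustine, Peleg and Ramachandran gave a deterministic $(1+\epsilon)$-approximation that stores $O(1)$ bits per node and takes $O(\epsilon^{-c}\log^*(1/\epsilon))$ \LOCAL\ rounds, where $c\approx 25.8$. We reduce the time to $O(1/\epsilon)$ rounds and the storage to a single bit per node, the same bit for every $\epsilon$. Both bounds are optimal. The algorithm also handles nonnegative vertex costs that change with each instance.

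The method does not rely on planarity. With one bit per node and unrestricted local computation, it takes $O(\epsilon^{-1}\log^3 h+\log^4 h)$ rounds on $K_h$-minor-free graphs and $O(\epsilon^{-1}\log n\,(\log\log n)^4)$ rounds on all $n$-vertex graphs, where the nodes know $h$ or $n$, respectively. These bounds extend to all $0/1$ covering and packing programs whose constraints have constant radius. For small $\epsilon$ and large $h$, we show that \CDS\ on $K_h$-minor-free graphs needs $\Omega(\epsilon^{-1}\log h)$ rounds, even with randomization and arbitrary preprocessing.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

The links of a communication network often stay in place for a long time, while the demands placed on the network change from one moment to the next. It then makes sense to study the topology once, leave a little information at each node, and use that information whenever a new demand arrives. Two quantities measure the quality of such a scheme: how much each node has to remember, and how long it takes to answer a demand. This paper determines both for deterministic near-optimal domination in planar networks.

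\subsection{Recurrent Problems}

Agrawal, Augustine, Peleg and Ramachandran~\cite{AAPR} call a problem \emph{recurrent} when all its instances live on one network $G=(V,E)$ and differ only in some additional input. Their principal example is Client Dominating Set (\CDS). An instance names a set $C\subseteq V$ of clients, and asks for as few servers as possible such that each client is a server or is adjacent to one. We also allow the instance to set the cost of opening a server at each vertex.

\subsection{The \SUPPORTED\ model}

We use the \SUPPORTED\ model of Schmid and Suomela~\cite{SS}, in the form studied in~\cite{AAPR}.
\begin{itemize}
\item The \emph{preprocessing stage} sees $G$ and writes a label at each node. It does not see the instances. In our upper bounds it does not see the accuracy $\epsilon$ either.
\item The \emph{online stage} is a \LOCAL\ algorithm: nodes have unique identifiers and exchange messages of unbounded size in synchronous rounds. A node starts with its label, its own part of the instance, $\epsilon$, and the parameters of the graph class. It is not given the topology.
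\end{itemize}
A \emph{constant time approximation scheme} (CTAS) finds a $(1+\epsilon)$-approximation in a number of rounds independent of $n=|V|$. The model of~\cite{AAPR} also asks for polynomial local computation. For fixed $\epsilon$, we meet this requirement for \CDS\ on planar graphs, and for unit-cost \CDS\ on graphs excluding a fixed minor. Our other bounds count rounds only.

\subsection{Our Contributions}

The planar CTAS of~\cite{AAPR} is for unit costs. It stores $O(1)$ bits per node and takes $O(\epsilon^{-c}\log^*(1/\epsilon))$ rounds, with $c=\log_{24/23}3\approx25.8$. The same paper proves a deterministic lower bound of $\Omega(1/\epsilon)$ rounds on paths and matches it on trees.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:classes}, closes the gap. On every $K_h$-minor-free graph, \emph{one bit per node} suffices for a deterministic $(1+\epsilon)$-approximation of \CDS\ in
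\[
O\!\left(\frac{\log^3h}{\epsilon}+\log^4h\right)
\]
rounds, simultaneously for all $\epsilon\in(0,1)$, all client sets and all nonnegative costs. The hidden constant is absolute, and the degrees are unbounded. On planar graphs this is the optimal $O(1/\epsilon)$. The bit cannot be removed, since without preprocessing a deterministic scheme needs $\Omega(\log^*n)$ rounds on planar graphs~\cite{CHW}.

In Section~\ref{sec:ds} we prove a lower bound of $\Omega(\epsilon^{-1}\log h)$ rounds for small $\epsilon$ and large $h$. So the dependence on $h$ is necessarily polylogarithmic, although we do not determine the exponent.

In Section~\ref{sec:ctas} we give the algorithm. It applies to all local covering and packing programs, on every graph that has a network decomposition at each scale. It has two main components. The first stores decompositions at \emph{all} scales in one bit per node. The second adapts a stored decomposition to the instance, deterministically, in time polylogarithmic in its number of colors. On arbitrary graphs the resulting bound is within a factor $O((\log\log n)^4)$ of optimal for small $\epsilon\ge n^{-1/2}$ (Corollary~\ref{cor:general}).

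\subsection{Related Work}

\textbf{Dominating Set.} The scheme of~\cite{AAPR} adapts the $\mathrm{poly}(1/\epsilon)\cdot\log^*n$-round algorithm of Czygrinow, Ha\'n\'ckowiak and Wawrzyniak~\cite{CHW}. For a fixed excluded minor, Chang~\cite{Chang} computes clusterings of diameter $O(1/\epsilon)$, and approximates maximum independent set in $O(\epsilon^{-1}\log^*n)+\mathrm{poly}(1/\epsilon)$ rounds with short messages. Without preprocessing, the threshold for deterministic constant-round domination on planar graphs is ratio $7$~\cite{HLS,AS,Picavet}. A randomized constant-round scheme is also known; see the account in~\cite{ASW}. Bonamy et al.~\cite{BGPW} use asymptotic dimension, a relative of Definition~\ref{def:dec}, to analyze constant-factor algorithms.

\textbf{Covering and Packing.} Ghaffari, Kuhn and Maus~\cite{GKM} approximate these programs by ball growing, treating the colors of a network decomposition one after another. Foerster et al.~\cite{FHSS} use precomputed decompositions in the \SUPPORTED\ model. Chang and Li~\cite{CL} give a randomized algorithm with $O(\epsilon^{-1}\log^3(1/\epsilon)\log n)$ rounds and $\Omega(\epsilon^{-1}\log n)$ lower bounds, both without preprocessing. Our lower bound combines edge subdivision, as used in~\cite{CL}, with random double covers, as used in~\cite{FHSS}.

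\textbf{Clustering.} The structural fact we need about minor-free graphs is a theorem of Conroy and Filtser~\cite{CF}. They also turn sparse covers into random partitions, using the exponential shifts of Miller, Peng and Xu~\cite{MPX}. Such shifts have been derandomized on general graphs, level by level, with bounds depending on $n$~\cite{GGHIR,GG}. We express the choice of all shifts by a single quadratic objective whose rounding time does not depend on $n$. The rounding method itself is due to Faour et al.~\cite{FGGKR}.

\textbf{Advice.} Balliu et al.~\cite{Advice} solve several problems with one bit of advice per node, in time depending on the maximum degree. We borrow their device of writing a word along a shortest path. Storing each level of a hierarchy in the spare capacity of the level below is familiar from self-similar tilings~\cite{DRS}.

\section{Dominating Sets}\label{sec:ds}

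\subsection{Client Dominating Set and Local Programs}

Write $d$ for the distance in $G$, and let $N_t(A)=\{v: d(v,A)\le t\}$. The diameter of a vertex set is always measured in $G$. A family of sets is \emph{$r$-separated} if any two of its members are at distance greater than $r$. For a weight function $w$, put $w(A)=\sum_{v\in A}w(v)$.

\begin{definition}[\CDS]
Given clients $C\subseteq V$ and a nonnegative cost for each vertex, find a set $X\subseteq V$ of minimum total cost with $C\subseteq N_1(X)$.
\end{definition}

\begin{definition}[Local program]
Let $\rho\ge1$ be an integer. A \emph{$\rho$-local program} has finitely many $0/1$ variables with nonnegative costs, and finitely many linear constraints with nonnegative coefficients and right-hand sides. Each variable and each constraint is given as input to one vertex, its \emph{host}. A constraint involves only variables hosted within distance $\rho$ of its own host.

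In a \emph{covering} program the constraints have the form ``$\ge$'', a feasible solution is assumed to exist, and the cost is minimized. In a \emph{packing} program they have the form ``$\le$'' and the cost is maximized.
\end{definition}

We identify a solution with the set of variables equal to $1$. \CDS\ is a $1$-local covering program, and its distance-$\rho$ version is $\rho$-local. Weighted vertex cover, independent set and matching on an input subgraph of $G$ are $1$-local programs as well.

\subsection{Lower Bound for Minor-Free Graphs}

The idea is to let the client set select a double cover of a graph of high girth. Two distributions on double covers look the same locally, but have different optima.

\begin{theorem}\label{thm:lb}
There are constants $h_0$ and $\epsilon_0>0$ such that, for all $h\ge h_0$ and $0<\epsilon\le\epsilon_0$, some $K_h$-minor-free graph $G$ with $O(h/\epsilon)$ vertices has the following property. Any algorithm for unit-cost \CDS\ on $G$ that always returns a feasible set, of expected size at most $1+\epsilon$ times the optimum, needs $\Omega(\epsilon^{-1}\log h)$ rounds. This holds with arbitrary preprocessing and shared randomness.
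\end{theorem}

\begin{proof}
Let $\nu=\lfloor (h-1)/2\rfloor$. For an absolute constant $\gamma\ge2$ and all large $\nu$, there is a graph $H$ with $\nu$ vertices, $m\le\gamma\nu$ edges, girth $g=\Omega(\log\nu)$ and independence number at most $\nu/100$. This is the deletion argument of Erd\H{o}s~\cite{Erdos}. For large $\gamma$, the random graph with edge probability $\gamma/\nu$ has, with probability tending to one, at most $\gamma\nu$ edges, independence number at most $\nu/200$, and $o(\nu)$ cycles of length at most $\frac12\log_\gamma\nu$. Delete one edge from each such cycle; each deletion raises the independence number by at most one.

\textbf{The network.} Put $\epsilon_0=1/(100\gamma)$ and $k=\lfloor\epsilon_0/\epsilon\rfloor\ge1$. The graph $G$ has two \emph{branch vertices} $(u,0)$ and $(u,1)$ for each $u\in V(H)$. For each edge $uv$ of $H$ and all $i,j\in\{0,1\}$, join $(u,i)$ to $(v,j)$ by a new path of length $4k+2$. Then $G$ has $O(h/\epsilon)$ vertices. It is a subdivision of a graph with $2\nu<h$ vertices, so it has no $K_h$ minor.

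\textbf{The instances.} For $s\in\{0,1\}^{E(H)}$, let $H_s$ be the graph on the branch vertices in which $(u,i)$ and $(v,j)$ are adjacent when $uv\in E(H)$ and $i\oplus j=s_{uv}$. On each of the $2m$ paths of $G$ that correspond to edges of $H_s$, make the vertices in positions $1,3,\dots,4k+1$ clients.

A server placed at a client can be moved to a neighbor, and interior vertices of the other paths dominate no client. So the instance is the vertex cover problem on $H_s$ with each edge subdivided $2k$ times, the clients playing the role of edges. Subdividing an edge twice raises the vertex cover number $\tau$ by exactly one. Hence the optimum is $2km+\tau(H_s)$.

In the \emph{planted} distribution, choose $z\in\{0,1\}^{V(H)}$ uniformly and set $s_{uv}=1\oplus z_u\oplus z_v$. Every edge of $H_s$ has an end in $\{(u,z_u):u\in V(H)\}$, so $\tau(H_s)\le\nu$. In the \emph{uniform} distribution, choose $s$ uniformly.

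\begin{claim}\label{cl:uniform}
Under the uniform distribution, $\mathbb E[\tau(H_s)]\ge1.04\nu$ for large $\nu$.
\end{claim}
\begin{proof}
Suppose $H_s$ has an independent set $I$ of size at least $0.95\nu$. The vertices of $H$ with both copies in $I$ are independent in $H$, so there are at most $\nu/100$ of them. The set $A$ of vertices with exactly one copy in $I$ therefore has size at least $0.93\nu$. By Tur\'an's theorem, $A$ spans at least $\frac{|A|}{2}\bigl(\frac{100|A|}{\nu}-1\bigr)\ge40\nu$ edges of $H$.

Once $A$ and its copies in $I$ are fixed, independence determines $s$ on all these edges. There are at most $3^\nu$ ways to fix them, so $I$ exists with probability at most $3^\nu2^{-40\nu}$. When it does not exist, $\tau(H_s)\ge1.05\nu$.
\end{proof}

Consider a $T$-round algorithm and a vertex $y$ of $G$, and let $(u,i)$ be a nearest branch vertex. The inputs within distance $T$ of $y$ depend only on the values of $s$ on edges inside the ball of radius $\lambda=\lfloor T/(4k+2)\rfloor+2$ around $u$ in $H$. Suppose that $2\lambda+1<g$. Then this ball induces a forest, and on a forest the planted values are independent and uniform. So $y$ becomes a server with the same probability under both distributions.

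Summing over $y$, the expected size of the output is the same under both. Claim~\ref{cl:uniform} now gives
\[
2km+1.04\nu\ \le\ (1+\epsilon)(2km+\nu).
\]
This is impossible, because $\epsilon(2km+\nu)\le(2k\gamma\epsilon+\epsilon)\nu\le0.03\nu$. Thus $2\lambda+1\ge g$, and $T=\Omega(kg)=\Omega(\epsilon^{-1}\log h)$.
\end{proof}

\section{A CTAS for Decomposable Graphs}\label{sec:ctas}

\begin{definition}[Decomposable graph]\label{def:dec}
Let $b,\beta\ge1$ be integers. An \emph{$(r,D)$-decomposition} of $G$ is a partition of $V$ into \emph{cells} of diameter at most $D$, each with a color in $\{0,1\}^b$, such that the cells of each color are $r$-separated. The graph $G$ is \emph{$(b,\beta)$-decomposable} if it has an $(r,\beta r)$-decomposition for every integer $r\ge1$.
\end{definition}

This is a quantitative form of bounded Assouad--Nagata dimension; see~\cite{Liu}. Throughout the section, $G$ is $(b,\beta)$-decomposable and the nodes know $b$ and $\beta$. We assume that $G$ is connected, since its components can be treated separately.

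If $\epsilon$ were known in advance, one could store a decomposition at a suitable scale and grow balls around its cells, one color at a time, in the manner of~\cite{GKM}. This would need a separate label for every scale, and its time would grow with the number $2^b$ of colors. Section~\ref{ss:pre} removes the first drawback and Section~\ref{ss:frac} the second. Section~\ref{ss:improve} produces a partition with a light boundary, and Section~\ref{ss:apx} turns such partitions into an approximation.

\subsection{Storing All Scales in One Bit}\label{ss:pre}

At scale $r$ it is enough to know the colors of a net of vertices spaced about $r$ apart. Each net vertex has at least two vertices of the next finer net close to it, and each of those can hold half of its information. Only the finest net is written into the labels.

\begin{lemma}\label{lem:bit}
One can assign one bit to each node so that the following holds. Given any integer $r\ge1$, the nodes deterministically compute an $(r,O(\beta(r+b)))$-decomposition in $O(\beta(r+b))$ rounds.
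\end{lemma}

\begin{proof}
Put $B=2b+2$, $\ell=2B+3$ and $R_i=3\ell\cdot10^i$ for $i\ge0$. Call a vertex \emph{marked} if its bit is $1$.

\textbf{Preprocessing Stage.} If $\mathrm{diam}(G)<R_0$, mark nothing. Otherwise let $I$ be the largest index with $R_I\le\mathrm{diam}(G)$. Every vertex then has eccentricity at least $R_I/2$.

Starting from $Y_{-1}=V$, let $Y_i$, for $0\le i\le I$, be a maximal subset of $Y_{i-1}$ with pairwise distances greater than $R_i$. Put $Y_{I+1}=\emptyset$. Every vertex is within distance $R_0+\dots+R_i\le2R_i$ of $Y_i$. For each $i\le I$, fix a $(5R_i,5\beta R_i)$-decomposition $\mathcal D_i$, and let $\chi_i(y)$ be the color of the cell containing $y$.

For $i=I,I-1,\dots,0$, we give each $y\in Y_i$ a $B$-bit word $\omega_i(y)$. The word consists of one bit telling whether $y\in Y_{i+1}$, the $b$ bits of $\chi_i(y)$, and a \emph{spare field} of $b+1$ bits. For each $z\in Y_{i+1}$, spare fields are filled as follows:
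\begin{itemize}
\item the spare field of $\omega_i(z)$ is the first half of $\omega_{i+1}(z)$;
\item for every $y\in Y_i\setminus\{z\}$ with $d(y,z)\le5R_i$, the spare field of $\omega_i(y)$ is the second half of $\omega_{i+1}(z)$.
\end{itemize}
All other spare fields are zero. No field is filled twice, because distinct vertices of $Y_{i+1}$ are more than $10R_i$ apart. The second rule applies to at least one $y$ for each $z$. Indeed, $z$ has eccentricity at least $5R_i$, so some vertex is at distance exactly $3R_i$ from $z$, and that vertex is within distance $2R_i$ of $Y_i$.

Finally, for each $y\in Y_0$ choose a shortest path $y=p_0,p_1,\dots,p_\ell$ of length $\ell$. Mark $p_0$, $p_1$ and $p_3$. For $1\le j\le B$, mark $p_{2j+3}$ if the $j$th bit of $\omega_0(y)$ is $1$. No other vertex is marked.

\textbf{Online Stage.} Let $i\ge0$ be the least index with $R_i\ge r$, so $R_i=O(r+b)$. After $O(R_i)$ rounds, each node either sees all of $G$ or knows that $\mathrm{diam}(G)\ge R_i$. So all nodes agree on whether $\mathrm{diam}(G)<R_i$. In that case they output the single cell $V$. Assume from now on that $i\le I$.

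The chosen paths are pairwise more than $R_0-2\ell=\ell$ apart. Hence the marked vertices within distance $\ell$ of a marked vertex all lie on its own path, on which distances are differences of indices. It follows that $Y_0$ consists exactly of the marked vertices that have a marked neighbor and no marked vertex at distance $2$. Each $y\in Y_0$ reads $\omega_0(y)$ from the distances at which it sees marks. This takes $O(\ell)$ rounds.

Once the words of level $j<i$ are known, each $z\in Y_{j+1}$ recognizes itself by its first bit and recovers $\omega_{j+1}(z)$ in $5R_j$ rounds. So the words of level $i$ are known after $O(R_i)$ rounds in total.

Each vertex $v$ now picks a nearest $y(v)\in Y_i$ and takes the color $\chi_i(y(v))$. Call two vertices \emph{linked} if they take the same color and are at distance at most $R_i$. The new cells are the classes of the transitive closure of this relation, so cells of one color are $R_i$-separated.

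If $v$ and $v'$ are linked, then $y(v)$ and $y(v')$ have the same color and are at distance at most $5R_i$. They therefore lie in the same cell of $\mathcal D_i$. Consequently every new cell has diameter at most $(5\beta+4)R_i$, and every node learns its cell in $O(\beta R_i)$ rounds.
\end{proof}

These bits are the only output of the preprocessing stage. All later algorithms on $G$ assume them.

\subsection{Clustering a Constant Fraction}\label{ss:frac}

We need a special case of the local rounding theorem of Faour et al.~\cite{FGGKR}. For completeness we include a proof, which follows theirs. The two coloring steps go back to Kuhn~\cite{Kuhn} and to Barenboim, Elkin and Goldenberg~\cite{BEG}.

\begin{lemma}\label{lem:round}
Let $L\ge1$ be an integer, and let $K$ be a graph given with a proper coloring by $2L$-bit strings. Suppose each node $a$ knows a coefficient $f_a\ge0$, a coefficient $g_{aa'}\ge0$ for each incident edge, and a value $x_a\in[0,1]$ that is a multiple of $2^{-L}$. Put
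\[
\gain(x)=\sum_a f_ax_a,\qquad \loss(x)=\sum_{aa'\in E(K)}g_{aa'}x_ax_{a'}.
\]
In $O(L^2)$ rounds on $K$, one can deterministically compute a $0/1$ vector $y$ with
\[
\gain(y)-\loss(y)\ \ge\ \gain(x)-2\,\loss(x).
\]
\end{lemma}

\begin{proof}
We first show how to find a coloring with few colors and few conflicts.

\begin{claim}\label{cl:def}
Given nonnegative edge weights of total $W$, one can color $K$ with $O(L)$ colors in $O(L)$ rounds so that the monochromatic edges weigh at most $W/(8L)$.
\end{claim}
\begin{proof}
Let $W_a$ be the weight of the edges at $a$. Fix primes $p\in[32L^2,64L^2]$ and $q\in[256L,512L]$.

Read the color of $a$ as the coefficients of a polynomial $\phi_a$ of degree less than $2L$ over $\mathbb F_p$. Polynomials of adjacent nodes agree at fewer than $2L$ points. So $a$ can choose $z_a\in\mathbb F_p$ for which the edges $aa'$ with $\phi_a(z_a)=\phi_{a'}(z_a)$ weigh at most $2LW_a/p$. Give $a$ the intermediate color $(z_a,\phi_a(z_a))$, and discard the edges whose ends have the same intermediate color. Each such edge is counted at both ends, so together they weigh at most $2LW/p\le W/(16L)$.

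Since $p^2\le q^4$, the intermediate colors can be identified with distinct monic polynomials of degree $4$ over $\mathbb F_q$. Let $\psi_a$ be the polynomial of $a$. Run one step for each $z\in\mathbb F_q$, in which every uncommitted node $a$ proposes the final color $\psi_a(z)$. A remaining edge $aa'$ \emph{obstructs} $a$ if $a'$ proposes the same color in this step or has already committed to it. The node commits to its proposal if the obstructing edges weigh at most $8W_a/q$.

An edge obstructs $a$ in at most $3+4$ of the $q$ steps, so every node commits. A remaining edge that ends up monochromatic obstructed its later-committing end at the moment of commitment (either end, in case of a tie). These edges weigh at most $\sum_a8W_a/q\le W/(16L)$.
\end{proof}

Let $\Phi_i=\gain-(1+i/L)\loss$. Suppose the entries of $x$ are multiples of $2^{-i}$, where $1\le i\le L$. We compute in $O(L)$ rounds a vector $x'$, with entries in $[0,1]$ that are multiples of $2^{-(i-1)}$, such that $\Phi_{i-1}(x')\ge\Phi_i(x)$. Doing so for $i=L,\dots,1$ proves the lemma.

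Apply Claim~\ref{cl:def} with edge weights $g_{aa'}x_ax_{a'}$. Let $\Psi$ be $\Phi_{i-1}$ with the terms of the monochromatic edges omitted. Then $\Psi$ is affine in the variables of any one color class. Process the classes in turn. Each node whose value is an odd multiple of $2^{-i}$ changes it by $\pm2^{-i}$, in a direction that does not decrease $\Psi$.

The result satisfies $\Psi(x')\ge\Psi(x)\ge\Phi_{i-1}(x)$, and $x'_a\le2x_a$ for all $a$. So the monochromatic edges contribute at most $4\,\loss(x)/(8L)$ to $\loss(x')$. As $1+(i-1)/L\le2$, we get
\[
\Phi_{i-1}(x')\ \ge\ \Psi(x')-\loss(x)/L\ \ge\ \Phi_{i-1}(x)-\loss(x)/L\ =\ \Phi_i(x).\qedhere
\]
\end{proof}

A single color class may carry only a $2^{-b}$ fraction of a given weight function. To capture a constant fraction, we give cells different head starts and let them compete for the nearby vertices.

\begin{lemma}\label{lem:frac}
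Given an integer $r\ge1$ and weights $w:V\to\mathbb R_{\ge0}$, one can deterministically compute, in $O(\beta b^3r)$ rounds, an $r$-separated family of sets of diameter $O(\beta br)$ and total weight at least $w(V)/64$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:bit} to obtain a $(2(b+1)r,\,O(\beta br))$-decomposition. A \emph{candidate} is a pair $a=(U,k)$, where $U$ is a cell and $k\in\{0,\dots,b\}$. Its \emph{score} at a vertex $v$ is
\[
\sigma_v(U,k)=k-\lceil d(v,U)/r\rceil .
\]
If $\sigma_v(U,k)\ge-1$, then $d(v,U)\le(b+1)r$. For a fixed $v$, at most one cell of each color is this close.

\textbf{Thresholds.} For an integer $\theta$, let $M_v(\theta)$ be the sum of $2^{-k}$ over all candidates $(U,k)$ with score at least $\theta$ at $v$. For $\theta\ge0$ we have
\begin{equation}\label{eq:growth}
M_v(\theta-1)\le2M_v(\theta)+1 .
\end{equation}
Indeed, a candidate $(U,k)$ with $k<b$ that is counted on the left corresponds to the candidate $(U,k+1)$, which is counted in $M_v(\theta)$ with half the value. At most $2^b$ candidates with $k=b$ are counted on the left, and each contributes $2^{-b}$.

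The cell containing $v$ shows that $M_v(0)\ge1$, while $M_v(b+1)=0$. Let $\theta_v\ge0$ be the largest integer with $M_v(\theta_v)\ge1$. Since $M_v(\theta_v+1)<1$, two applications of~\eqref{eq:growth} give $M_v(\theta_v-1)<7$. Define
\[
P_v=\{a:\sigma_v(a)\ge\theta_v\},\qquad Q_v=\{a:\sigma_v(a)\ge\theta_v-1\}.
\]

\textbf{Selecting candidates.} Let $K$ be the graph on the candidates in which two are adjacent if they lie in a common set $Q_v$. Coloring $(U,k)$ by the color of $U$ together with $k$ is proper, and fits in $2L$ bits for $L=b+5$. Put
\[
\gain(x)=\sum_vw(v)\sum_{a\in P_v}x_a,\qquad
\loss(x)=\sum_vw(v)\sum_{a\in P_v}\ \sum_{a'\in Q_v\setminus\{a\}}x_ax_{a'} .
\]
At the point $x_{(U,k)}=2^{-k}/32$, the bounds on $M_v$ give $\gain(x)\ge w(V)/32$ and $\loss(x)\le\frac7{32}\gain(x)$. Lemma~\ref{lem:round} therefore selects a set of candidates whose indicator vector $y$ satisfies $\gain(y)-\loss(y)\ge w(V)/64$.

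\textbf{The sets.} Say that $a$ \emph{captures} $v$ if $a\in P_v$ and $a$ is the unique selected candidate in $Q_v$. For each selected candidate, output the set of vertices it captures, if that set is nonempty. The set of $(U,k)$ lies in $N_{br}(U)$, so its diameter is $O(\beta br)$.

Suppose $P_v$ and $Q_v$ contain $i$ and $j\ge i$ selected candidates, respectively. Then $v$ contributes $w(v)\,i\,(2-j)$ to $\gain(y)-\loss(y)$. This equals $w(v)$ if $i=j=1$ and is at most $0$ otherwise. So the captured vertices weigh at least $w(V)/64$.

If $a$ captures $v$ and $a'\ne a$ captures $v'$, then
\[
\sigma_v(a)\ge\sigma_v(a')+2\qquad\text{and}\qquad\sigma_{v'}(a')\ge\sigma_{v'}(a)+2 .
\]
When $d(v,v')\le r$, each candidate's scores at $v$ and $v'$ differ by at most $1$, so these inequalities cannot both hold. Hence the family is $r$-separated.

\textbf{Round Complexity.} The node of least identifier in $U$ simulates the candidates $(U,k)$. Learning their coefficients takes $O(\beta br)$ rounds on $G$, and so does simulating one round of $K$. Lemma~\ref{lem:round} uses $O(b^2)$ rounds of $K$.
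\end{proof}

\subsection{Improving the Clustering}\label{ss:improve}

We now apply Lemma~\ref{lem:frac} repeatedly, and cut around each set along a light ring, as in classical ball growing~\cite{Awerbuch}. Later iterations see less weight and can afford a smaller scale. This keeps the total time linear in the inverse accuracy. Call a vertex $v$ \emph{$t$-cut} by a partition if $N_t(v)$ is not contained in a single part.

\begin{lemma}\label{lem:part}
Given an integer $t\ge1$, a number $\eta\in(0,1)$ and weights $w:V\to\mathbb R_{\ge0}$, one can deterministically compute, in $O(\beta b^3t/\eta)$ rounds, a partition of $V$ into parts of diameter $O(\beta bt/\eta)$ whose $t$-cut vertices weigh at most $\eta\,w(V)$.
\end{lemma}

\begin{proof}
Put $\kappa=1/64$, $J=\lceil\kappa^{-1}\ln(2/\eta)\rceil$ and $m_j=\bigl\lceil\frac4{\kappa\eta}(1-\kappa/2)^j\bigr\rceil$. Initially no vertex is assigned to a part. A vertex $v$ is \emph{alive} as long as no vertex of $N_t(v)$ is assigned. Let $A_j$ be the set of alive vertices after $j$ iterations.

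For $j=0,\dots,J-1$, apply Lemma~\ref{lem:frac} with $r=4tm_j$ and with the weights outside $A_j$ set to zero. For each resulting set $F$, consider the $m_j$ rings
\[
\{v:\ 2(i-1)t<d(v,F)\le2it\},\qquad i=1,\dots,m_j .
\]
Choose the index $i$ whose ring has the least alive weight. The unassigned vertices of $N_{(2i-1)t}(F)$ form a new part. The sets $N_{2tm_j}(F)$ are pairwise disjoint, so the new parts are disjoint, and the chosen rings have total alive weight at most $w(A_j)/m_j$. After the last iteration, each unassigned vertex becomes a part by itself.

No vertex of a set $F$ stays alive, so $w(A_j)\le(1-\kappa)^jw(V)$. Consider a vertex $v\in A_j\setminus A_{j+1}$. It satisfies $d(v,F)\le2it$ for some $F$ and its chosen index $i$. If $v$ is not in the chosen ring, then $N_t(v)\subseteq N_{(2i-1)t}(F)$. All of $N_t(v)$ was unassigned, so in that case $v$ is not $t$-cut. Using $(1-\kappa)/(1-\kappa/2)\le1-\kappa/2$, the weight of the $t$-cut vertices is at most
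\[
w(A_J)+\sum_{j<J}\frac{w(A_j)}{m_j}
\ \le\ \frac\eta2w(V)+\frac{\kappa\eta}4\,w(V)\sum_{j\ge0}(1-\kappa/2)^j
\ =\ \eta\,w(V).
\]
Iteration $j$ takes $O(\beta b^3tm_j)$ rounds and creates parts of diameter $O(\beta btm_j)$. The stated bounds follow from $\sum_{j<J}m_j\le J+8/(\kappa^2\eta)=O(1/\eta)$.
\end{proof}

\subsection{\texorpdfstring{A $1+\epsilon$}{A 1+epsilon} Approximation}\label{ss:apx}

Fix a $\rho$-local program. For $A\subseteq V$, define a local optimum $X_A$ as follows.
\begin{itemize}
\item For covering, $X_A$ is a cheapest set of variables hosted in $N_\rho(A)$ that satisfies all constraints hosted in $A$.
\item For packing, $X_A$ is a feasible set of maximum cost among the variables hosted in $A$.
\end{itemize}
Put $\opt(A)=\cost(X_A)$, so $\opt(V)$ is the optimum. If $A$ has diameter $D$, then $X_A$ can be computed in $O(D+\rho)$ rounds. For a multiset $X$ of variables, $X[A]$ denotes its members hosted in $A$, and costs are counted with multiplicity.

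\begin{observation}\label{obs:opt}
\leavevmode
\begin{enumerate}
\item[(a)] $\opt(A_1\cup\dots\cup A_m)\le\sum_i\opt(A_i)$.
\item[(b)] If $A_1,\dots,A_m$ are $2\rho$-separated, then $\sum_i\opt(A_i)\le\opt(V)$. For packing, $\bigcup_iX_{A_i}$ is then feasible.
\item[(c)] For packing, $A\subseteq U$ implies $\opt(A)\le\cost(X_U[N_{2\rho}(A)])$.
\end{enumerate}
\end{observation}

\begin{proof}
For covering, (a) follows by taking the union of the sets $X_{A_i}$. Part (b) follows by restricting $X_V$ to the disjoint sets $N_\rho(A_i)$.

For packing, (a) holds because subsets of feasible sets are feasible. Variables hosted more than $2\rho$ apart share no constraint, which gives (b). For the same reason, replacing $X_U[N_{2\rho}(A)]$ by $X_A$ keeps $X_U$ feasible. The replacement cannot increase the cost of $X_U$, which gives (c).
\end{proof}

Algorithm~\ref{alg:main} starts from a crude estimate of where the cost of the optimum lies. It uses this estimate as the weight function, and each partition yields a better estimate.

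\begin{algorithm}[htb]
\caption{Approximating a $\rho$-local program}\label{alg:main}
\begin{algorithmic}[1]
\State Compute a decomposition by Lemma~\ref{lem:bit} with $r=2\rho$
\State $X\gets$ the multiset union of the sets $X_U$ over all cells $U$
\For{$j=1,\dots,b+1$}
  \State $\eta\gets1/2$ if $j\le b$, and $\eta\gets\epsilon/3$ otherwise
  \State $\mathcal P\gets$ the partition of Lemma~\ref{lem:part} for $\eta$, $t=4\rho$ and $w(v)=\cost(X[\{v\}])$
  \State $P^\circ\gets\{v:N_{2\rho}(v)\subseteq P\}$ for each $P\in\mathcal P$ \Comment{the core of $P$}
  \State $Z\gets$ the set of vertices that lie in no core
  \State $X^\circ\gets\biguplus_{P\in\mathcal P}X_{P^\circ}$
  \State $X\gets X^\circ\uplus X[N_{2\rho}(Z)]$
\EndFor
\State \Return the set underlying $X$ (covering), or $X^\circ$ (packing)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Every $(b,\beta)$-decomposable graph has an assignment of one bit per node with the following property. For all $\rho\ge1$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg:main}, given $b,\beta,\rho,\epsilon$, computes a $(1+\epsilon)$-approximation of any $\rho$-local covering program and a $(1-\epsilon)$-approximation of any $\rho$-local packing program. It is deterministic and, with unrestricted local computation, takes $O\bigl(\rho\,\beta\,b^3(\epsilon^{-1}+b)\bigr)$ rounds.
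\end{theorem}

\begin{proof}
The round complexity follows from Lemmas~\ref{lem:bit} and~\ref{lem:part}.

\textbf{Cost of $X$.} Applying Observation~\ref{obs:opt}(b) to each color shows that initially $\cost(X)\le2^b\opt(V)$. Consider an iteration that replaces $X$ by $X'$. The cores are $2\rho$-separated, so $\cost(X^\circ)\le\opt(V)$. If $v$ is within distance $2\rho$ of $z\in Z$, then $N_{4\rho}(v)$ contains $N_{2\rho}(z)$, so $v$ is $4\rho$-cut. Hence
\begin{equation}\label{eq:step}
\cost(X[N_{2\rho}(Z)])\le\eta\,\cost(X)
\quad\text{and}\quad
\cost(X')\le\opt(V)+\eta\,\cost(X).
\end{equation}
After the first $b$ iterations, $\cost(X)\le(2+2^{-b}\cdot2^b)\opt(V)=3\,\opt(V)$. In the last iteration we therefore have $\eta\,\cost(X)\le\epsilon\,\opt(V)$.

\textbf{Covering.} The set underlying $X$ is feasible initially, and it stays feasible. Indeed, a constraint hosted in a core is satisfied by $X^\circ$, and a constraint hosted in $Z$ keeps all its chosen variables. By~\eqref{eq:step}, the output costs at most $(1+\epsilon)\opt(V)$.

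\textbf{Packing.} We show that $X$ always satisfies
\begin{equation}\label{eq:maj}
\opt(A)\le\cost(X[N_{2\rho}(A)])\qquad\text{for every }A\subseteq V .
\end{equation}
Initially this follows from Observation~\ref{obs:opt}(a) and (c), by splitting $A$ among the cells. If~\eqref{eq:maj} holds for $X$, the same two facts give
\begin{align*}
\opt(A)&\le\sum_{P\in\mathcal P}\opt(A\cap P^\circ)+\opt(A\cap Z)\\
&\le\cost(X^\circ[N_{2\rho}(A)])+\cost(X[N_{2\rho}(A\cap Z)])
\ \le\ \cost(X'[N_{2\rho}(A)]).
\end{align*}
In the last iteration, \eqref{eq:maj} and~\eqref{eq:step} give $\opt(Z)\le\epsilon\,\opt(V)$. The output $X^\circ$ is feasible by Observation~\ref{obs:opt}(b). By part (a), its cost is at least $\opt(V)-\opt(Z)\ge(1-\epsilon)\opt(V)$.
\end{proof}

\begin{remark}\label{rem:local}
Apart from finding the sets $X_A$, the computation in each round is polynomial in the input length and the parameters. For covering, these sets may be replaced by $\alpha$-approximate solutions. Feasibility is unaffected, and the cost bounds hold with $\alpha\,\opt(V)$ in place of $\opt(V)$. The final ratio is then $\alpha(1+\epsilon)$.
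\end{remark}

\section{Planar, Minor-Free and General Graphs}\label{sec:classes}

\subsection{A CTAS for \CDS\ on Minor-Free Graphs}

The following is Theorem~5 of Conroy and Filtser~\cite{CF}, with its accuracy parameter set to~$1$.

\begin{theorem}[\cite{CF}]\label{thm:cf}
For every $K_h$-minor-free graph and every $D>0$, there are $O(h^4)$ partitions of the vertex set into clusters of diameter at most $D$, such that every ball of radius $D/9$ is contained in a cluster of one of the partitions.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $h\ge3$ and let $G$ be $K_h$-minor-free. There is an assignment of one bit per node, depending only on $G$ and $h$, such that the following hold for every $\epsilon\in(0,1)$ when the nodes know $h$ and $\epsilon$.
\begin{enumerate}
\item[(i)] \CDS\ with nonnegative costs has a deterministic $(1+\epsilon)$-approximation in
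\[
O(\epsilon^{-1}\log^3h+\log^4h)
\]
rounds, with unrestricted local computation. For $\rho$-local covering and packing programs with known $\rho$, ratios $1+\epsilon$ and $1-\epsilon$ are achieved within $\rho$ times this bound.
\item[(ii)] If $G$ is planar, \CDS\ with nonnegative costs is approximated within $1+\epsilon$ in $O(1/\epsilon)$ rounds, and the local computation is $2^{O(1/\epsilon)}$ times a polynomial in the input length.
\item[(iii)] For unit-cost \CDS\ and fixed $h$ and $\epsilon$, the bound in (i) holds with polynomial local computation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $r\ge1$, apply Theorem~\ref{thm:cf} with $D=10r$. Color each vertex $v$ by the index of a partition in which $N_r(v)$ lies in one cluster. Two vertices belong to the same cell if they have the same color and lie in the same cluster of that partition. Vertices of equal color at distance at most $r$ then share a cell. So $G$ is $(O(\log h),10)$-decomposable, and Theorem~\ref{thm:general} applies.

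(ii) Take $h=5$. Every nonempty set $A$ for which $X_A$ is needed has diameter $O(1/\epsilon)$, so $N_1(A)$ lies in a ball of radius $O(1/\epsilon)$. That ball induces a planar graph of radius $O(1/\epsilon)$, which has treewidth $O(1/\epsilon)$~\cite{RS}. The usual dynamic program for weighted domination, as in~\cite{Baker}, finds $X_A$ in the stated time; it requires only the clients in $A$ to be dominated. Remark~\ref{rem:local} accounts for the remaining computation.

(iii) To approximate $X_A$ locally, use the centralized reduction of~\cite{AAPR}. Add a vertex adjacent to all vertices that need not be dominated, and attach a leaf to it. The resulting graph is $K_{h+1}$-minor-free, and its domination number is $\opt(A)+1$. Any dominating set contains one of the two new vertices, and dropping them leaves a solution for $A$.

Minimum dominating set has a polynomial-time $(1+\delta)$-approximation, for each fixed $\delta>0$, on graphs excluding a fixed minor~\cite{Grohe}. This gives a $(1+2\delta)$-approximation of $X_A$, the case $\opt(A)=0$ being trivial. Run Algorithm~\ref{alg:main} with accuracy $\epsilon/3$ and $\delta=\epsilon/6$. By Remark~\ref{rem:local}, the ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$.
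\end{proof}

\begin{remark}
For $\epsilon\le1/\log h$, the gap between Theorems~\ref{thm:lb} and~\ref{thm:main} is a factor $O(\log^2h)$, and all of it comes from Lemma~\ref{lem:round}. To see this, select each candidate in Lemma~\ref{lem:frac} independently with probability $x_a$. That lemma then takes $O(\beta br)$ rounds and captures weight at least $w(V)/64$ in expectation. Separation and feasibility still hold for every outcome. The later weight bounds are linear, so they hold in expectation. This gives expected ratio $1+\epsilon$ for \CDS\ in $O(\epsilon^{-1}\log h+\log^2h)$ rounds. We leave open whether a deterministic algorithm can do as well.
\end{remark}

\subsection{General Graphs}

\begin{corollary}\label{cor:general}
On every graph with $n\ge4$ vertices, with $n$ known and local computation unrestricted, one bit per node suffices for the following. For all $\rho\ge1$ and $\epsilon\in(0,1)$, known to the nodes, $\rho$-local covering and packing programs have deterministic $(1\pm\epsilon)$-approximations in
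\[
O\bigl(\rho\,\log n\,(\log\log n)^3(\epsilon^{-1}+\log\log n)\bigr)
\]
rounds. For $n^{-1/2}\le\epsilon\le\epsilon_0$, approximating \CDS\ within $1+\epsilon$ requires $\Omega(\epsilon^{-1}\log n)$ rounds on some graph with at most $n$ vertices, with any preprocessing.
\end{corollary}

\begin{proof}
Every $n$-vertex graph has a coloring with $O(\log n)$ colors whose monochromatic components have diameter $O(\log n)$~\cite{LS}. Applying this to each power $G^r$ shows that $G$ is $(O(\log\log n),O(\log n))$-decomposable, so Theorem~\ref{thm:general} gives the upper bound. The lower bound is Theorem~\ref{thm:lb} with $h$ a sufficiently small constant multiple of $\epsilon n\ge\sqrt n$.
\end{proof}

\end{document}
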